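# Equilibrium prices for stationary Lipschitz technologies on a polytope

Claude

*Autonomous unpublished manuscript*

Keywords: *Optimization, resource management, duality, constraint qualification.*

We consider discounted concave maximization over an infinite horizon in discrete time. The stocks range over a polytope. The technology is convex, Lipschitz, constant in time and without dead ends, and the profits are uniformly Lipschitz. We prove that every optimal path from an interior stock is then supported by summable prices, whatever the discount factor. No Slater condition, free disposal or absorbing state is needed. The prices can even be chosen bounded in current value, unless the discount factor lies in an explicit finite set determined by the technology. At each point of that set boundedness fails for some profits and some initial stock of finite marginal value.

## 1. Introduction

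Our object is the problem

$$(P)\quad \text{maximize } J(x)=\sum_{t=1}^{\infty}\delta^t u_t(x_{t-1},x_t)$$

over all paths $x$ with $x_0=\bar x_0$. Here $0<\delta<1$, and a *path* is a sequence such that $(x_{t-1},x_t)$ lies in a fixed technology set $C$ for every $t\ge1$. We write $\Gamma(z)=\{y:(z,y)\in C\}$ and assume the following.

**(A1)** $K\subset R^n$ is a polytope with non-empty interior, $C\subset K\times K$ is closed and convex, and $\Gamma(z)\ne\emptyset$ for every $z\in K$.

**(A2)** For some $\kappa$, $\operatorname{dist}(y,\Gamma(z'))\le\kappa|z-z'|$ whenever $(z,y)\in C$ and $z'\in K$.

**(A3)** The functions $u_t:C\to R$ are concave and uniformly bounded. For some $\Lambda>0$ they all satisfy $|u_t(z,y)-u_t(z',y')|\le\Lambda(|z-z'|+|y-y'|)$.

Optimal paths exist by compactness. The optimal value $V(\bar x_0)$ is finite and concave on $K$, so its set $\partial V(\bar x_0)$ of supergradients is non-empty at every interior point.

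A price regime $p=(p_t)_{t\ge0}$ *supports* the path $x$ if, for all $t\ge1$ and $(z,y)\in C$,

$$\delta^tu_t(z,y)+p_t\cdot y-p_{t-1}\cdot z\le\delta^tu_t(x_{t-1},x_t)+p_t\cdot x_t-p_{t-1}\cdot x_{t-1}.\tag{1}$$

The vectors $\delta^{-t}p_t$ are the *current value* prices. If $p$ is summable, then adding (1) over $t>\tau$ gives

$$\sum_{t>\tau}\delta^t\{u_t(z_{t-1},z_t)-u_t(x_{t-1},x_t)\}\le p_\tau\cdot(z_\tau-x_\tau)\tag{2}$$

for every path $z$ beginning at date $\tau$. In particular $x$ is optimal and $p_0\in\partial V(x_0)$.

Condition (1) is the Euler inclusion of Flåm (1983). He obtains summable prices without free disposal or absorbing states, but requires a whole tube of fixed radius around the optimal path to be feasible. This excludes closed seasons, extinction and exhaustible stocks. His paper ends with profits given by a linear program, and finite linear programs need no constraint qualification. We therefore ask: *if the technology does not change, and marginal products and marginal profits are bounded, is any qualification needed over an infinite horizon?*

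Under (A1)–(A3) the answer is that only the necessary condition $\partial V(\bar x_0)\neq\emptyset$ is needed. The size of the prices is governed by the following numbers. For a non-empty face $F\ne K$ and $k\ge1$, let $a_k(F)$ be the least constant such that

$$\operatorname{dist}(z_k,F)\le a_k(F)\operatorname{dist}(z_0,F)\quad\text{for all paths } z,$$

with $a_k(F)=\infty$ if there is none. We have $a_{k+l}\le a_ka_l$ when both factors are finite. Put

$$\rho(F)=\inf_{k\ge1}a_k(F)^{1/k}.$$

We call $\delta$ *resonant* if $\delta\rho(F)=1$ for some such face. There are only finitely many resonant discount factors, and they depend on $C$ alone.

Section 2 explains these notions for a fishery. Section 3 proves that summable prices exist, and that bounded current values are guaranteed exactly when $\delta$ is not resonant. Section 4 derives dual attainment and an error bound. Section 5 interprets the results and tests the assumptions by examples. Earlier work is discussed in § 6.

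## 2. A fishery with several species

Let $K=[0,\hat x]\subset R^n$ be a box of escapements and let $f:K\to K$ be concave and Lipschitz. It need not be monotone. With catch $c_t\ge0$ the stock obeys $x_t=f(x_{t-1})-c_t$, so that

$$\Gamma(z)=\{y:0\le y\le f(z)\},\qquad u_t(z,y)=\pi_t(z,f(z)-y).$$

Suppose the profits $\pi_t$ are concave, non-decreasing in the catch, and bounded and Lipschitz uniformly in $t$. Then (A1)–(A3) hold.

The two usual routes to prices may both be closed. If one stock is exhaustible, $f_i(z)\le z_i$, then removing any fixed amount of it in every period destroys feasibility. So no Slater condition in $l^\infty_n$ holds. Nor need $V$ be Lipschitz. For $K=[0,1]$, $f(z)=\min(Gz,1)$, $u_t(z,y)=z$ and $\delta G\ge1$, we have $V(0)=0$ and $V(z)/z\to\infty$ as $z\downarrow0$.

Since the stock $0$ can be reached at every date, a face with $\rho(F)<\infty$ must contain $0$. It therefore has the form $F_I=\{z\in K:z_i=0\text{ for }i\in I\}$. The number $\rho(F_I)$ is the best growth factor of the group $I$ of species while that group is rare. There are thus at most $2^n-1$ resonant discount factors.

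Suppose in addition that $f(0)=0$ and that $f$ has a derivative $G$ at $0$. Then $G\ge0$ and $f(z)\le Gz$. Hence $z_k\le G^kz_0$, with equality to first order when nothing is caught. If $a_k(F_I)<\infty$, it follows that $G^k$ is block triangular and that $\rho(F_I)^k$ is the spectral radius of its $I\times I$ block. So $\rho(F_I)$ is the modulus of an eigenvalue of $G$, and at most $n$ discount factors are resonant. For one species resonance means $\delta f'(0)=1$, a borderline familiar from Clark's (1973) study of optimal extinction.

## 3. Characterization of the prices

Translate so that $K$ contains the ball of radius $r>0$ about $0$, and let $R_K$ be the diameter of $K$. For a non-empty face $F$, let $\Phi(F)$ be the smallest face containing $\Gamma(F)$. The map $\Phi$ preserves inclusion and acts on a finite set. We can therefore fix $N\ge1$ with $\Phi^{2N}=\Phi^N$. Integer multiples of $N$ will be called *aligned*.

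We use three elementary facts.

**(F1)** Let $h$ be affine and non-negative on $K$, with non-empty zero set $Z\subset K$. Then $Z$ is a face, $h(0)\ge r|\nabla h|$, and for some constant $c$

$$h(z)\le|\nabla h|\operatorname{dist}(z,Z),\qquad \operatorname{dist}(z,Z)\le c\,h(z)\qquad(z\in K).$$

For the last inequality, write $z$ as an average of vertices and replace those outside $Z$ by a point of $Z$. Every non-empty face is such a zero set.

**(F2)** If $z$ is in the relative interior $\operatorname{ri}F$ of a face, then $\Gamma(z)$ meets $\operatorname{ri}\Phi(F)$.

Indeed, the convex set $\Gamma(F)$ lies in no smaller face, so some $z'\in F$ has a successor in $\operatorname{ri}\Phi(F)$. Write $z$ as a strict convex combination of $z'$ and another point of $F$, and combine their successors.

**(F3)** For each $k$ there is a constant $\gamma_k$ with the following property. Let $\epsilon\ge0$ and let $x_0,\dots,x_k\in K$ satisfy $\operatorname{dist}(x_t,\Gamma(x_{t-1}))\le\epsilon R_K$. Then any $z_0\in K$ starts a path with $|z_t-x_t|\le\gamma_k(|z_0-x_0|+\epsilon)$ for $t\le k$. This follows from (A2) by induction. Consequently, for every non-empty face $F$,

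$$\operatorname{dist}(x_k,\Phi^k(F))\le\gamma_k(\operatorname{dist}(x_0,F)+\epsilon).$$

We shall approximate $(P)$ by problems in which the stock is pulled slightly towards $0$ in every period. For $0<\eta,\epsilon<1$, an *$(\eta,\epsilon)$-scheme* consists of sequences $x_t,y_t,p_t$ such that

- $(x_{t-1},y_t)\in C$ and $x_t=(1-\epsilon)y_t$ for $t\ge1$;
- $|p_0|\le1$, and $p_t=0$ for all large $t$;
- for all $t\ge1$ and $(z,y)\in C$,

$$(1-\epsilon)p_t\cdot(y-y_t)-p_{t-1}\cdot(z-x_{t-1})\le\eta^t(|z-x_{t-1}|+|y-y_t|).\tag{3}$$

The *height* of the scheme is $\max_t\eta^{-t}|p_t|$. We call $\delta$ *regular* if the heights have a common bound for all $\eta$ sufficiently near $\delta$ and all sufficiently small $\epsilon$.

**Lemma 1**

If $\delta$ is not regular, then it is resonant. Moreover, there are then a non-empty face $B=\Phi^N(B)$, a constant $c>0$, and affine functions $h_s\ge0$ on $K$, indexed by all integers $s$, such that

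(a) $|\nabla h_s|\le\delta^s$, and $h_s(y)\le h_{s-1}(z)$ for all $(z,y)\in C$;

(b) $h_s=0$ on $B$ when $s$ is aligned;

(c) for every $k$, some path has $z_0\notin B$ and $h_s(z_s)\ge c\operatorname{dist}(z_0,B)$ for $0\le s\le k$.

*Proof*

*Step 1: rescaling at the highest price.* Take schemes with $\eta^\nu\to\delta$, $\epsilon^\nu\to0$ and heights $M^\nu\to\infty$, attained at dates $\tau^\nu\ge1$. We may suppose that $\tau^\nu$ is a constant $\tau$ or tends to $\tau=\infty$. Measure time by $s=t-\tau^\nu$, relabel the stocks accordingly, and put

$$q^\nu_s=p^\nu_{\tau^\nu+s}/|p^\nu_{\tau^\nu}|.$$

Then $|q^\nu_s|\le(\eta^\nu)^s$. Along a diagonal subsequence, $q_s^\nu\to q_s$ and $x_s^\nu\to\xi_s$ for every integer $s\ge-\tau$. Also $y_s^\nu\to\xi_s$ for $s>-\tau$. We have $|q_0|=1$ and $|q_s|\le\delta^s$.

Divide (3) by $|p^\nu_{\tau^\nu}|$ and replace $q^\nu$ by $q$. For each fixed $s>-\tau$ this gives numbers $\theta^\nu_s\to0$ with

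$$q_s\cdot(y-y^\nu_s)-q_{s-1}\cdot(z-x^\nu_{s-1})\le\theta_s^\nu(|z-x^\nu_{s-1}|+|y-y^\nu_s|)\quad\text{on }C.\tag{4}$$

Define $h_s(z)=q_s\cdot(z-\xi_s)$. The limit of (4) is the inequality in (a). Following any path $z$ for $k$ periods, we get $h_s(z_0)\ge h_{s+k}(z_k)\ge-\delta^{s+k}R_K$. Letting $k\to\infty$ shows that $h_s\ge0$ on $K$. The zero set $Z_s$ of $h_s$ is a face containing $\xi_s$, and (a) implies

$$\Phi(Z_{s-1})\subset Z_s.$$

*Step 2: the value of the stock does not fall.* Put $v_s^\nu=h_s(x^\nu_s)$. Below, $o(1)$ refers to $\nu\to\infty$ with the dates held fixed.

In (4) let $z$ be the point of $Z_{s-1}$ nearest to $x^\nu_{s-1}$, and let $y$ be the point of $\Gamma(z)$ nearest to $y_s^\nu$. By (F1) and (A2), the right side is $o(1)v^\nu_{s-1}$. The left side is $h_s(y)-h_s(y^\nu_s)+v^\nu_{s-1}$, and $h_s(y)\ge0$. Thus $h_s(y_s^\nu)\ge(1-o(1))v^\nu_{s-1}$.

Since $v_s^\nu=(1-\epsilon^\nu)h_s(y^\nu_s)+\epsilon^\nu h_s(0)$, we obtain, for $s>-\tau$,

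$$v^\nu_s\ge(1-o(1))v^\nu_{s-1},\qquad v_s^\nu\ge r|q_s|\epsilon^\nu.\tag{5}$$

In particular $v_0^\nu\ge r\epsilon^\nu>0$, and

$$\delta^s\operatorname{dist}(x_s^\nu,Z_s)\ge v_s^\nu\ge(1-o(1))v_0^\nu\qquad(s\ge0).\tag{6}$$

*Step 3: $\tau=\infty$.* Otherwise $q_{-\tau}=0$, because $|p_0^\nu|\le1$, and so $Z_{-\tau}=K$. The faces $\Phi^k(K)$ decrease and are constant for $k\ge N$. For $s\ge N$ we therefore have $Z_s\supset\Phi^N(K)$, and (F3) gives $\operatorname{dist}(x_s^\nu,Z_s)\le\gamma_N\epsilon^\nu$. By (6), $\delta^s\gamma_N\ge r$ for all $s\ge N$, which is absurd.

*Step 4: the face $B$.* For aligned $s$ put $B_s=\Phi^N(Z_s)$. Then $B_s\subset Z_{s+N}$, and hence $B_s=\Phi^N(B_s)\subset B_{s+N}$. There are finitely many faces, so $B_s$ is one and the same non-empty face $B$ for all sufficiently negative aligned $s$. It satisfies $B=\Phi^N(B)$ and (b).

Fix an aligned $s<0$ with $B_s=B$, so that $\Phi^{-s}(Z_s)=B$. By (F3) and (F1), $\operatorname{dist}(x_0^\nu,B)$ is at most a constant times $v_s^\nu+\epsilon^\nu$. By (5) there is then a constant $A$ such that

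$$\operatorname{dist}(x^\nu_0,B)\le Av_0^\nu\quad\text{for all large }\nu.\tag{7}$$

*Step 5: an upper bound on growth, from the past.* Let $F$ be the intersection of the faces $Z_s$ over all aligned $s$. Then $B\subset F\subset Z_0\ne K$. A finite set $S$ of aligned dates already gives this intersection.

Apply (F1) to $\sum_{s\in S}h_s$, and then use (a). For aligned $k>0$ and any path $z$,

$$\operatorname{dist}(z_k,F)\le c'\sum_{s\in S}h_s(z_k)\le c'\sum_{s\in S}h_{s-k}(z_0).$$

Each $h_{s-k}$ vanishes on $F$. Therefore

$$a_k(F)\le c'\sum_{s\in S}|q_{s-k}|\le c''\delta^{-k},\tag{8}$$

with constants independent of $k$. Hence $\rho(F)\le1/\delta$.

*Step 6: a lower bound on growth, from the future.* Suppose $\rho(F)<1/\delta$. Choose an aligned $k>0$ and a number $a$ with $\max(1,a_k(F))<a<\delta^{-k}$. By (F3),

$$\operatorname{dist}(x^\nu_{s+k},F)\le a\operatorname{dist}(x^\nu_s,F)+\gamma_k\epsilon^\nu.$$

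Iterate this, using (7) and $\epsilon^\nu\le v_0^\nu/r$. For large $\nu$ we get $\operatorname{dist}(x^\nu_{jk},F)\le A'a^jv_0^\nu$, with $A'$ independent of $j$ and $\nu$. Since $F\subset Z_{jk}$, (6) yields $1\le A'(a\delta^k)^j$ for every $j$, which is impossible. Hence $\rho(F)=1/\delta$, and $\delta$ is resonant.

*Step 7: property (c).* We now know that $a_k(F)\ge\delta^{-k}$. By (8), $|q_s|$ is unbounded as $s\to-\infty$. By (5), $\liminf_\nu v_0^\nu/\epsilon^\nu\ge r|q_s|$ for every $s<0$. Thus $\epsilon^\nu/v_0^\nu\to0$.

Given $k$, take the path from $z_0=x_0^\nu$ supplied by (F3). For large $\nu$ and $0\le s\le k$,

$$h_s(z_s)\ge v_s^\nu-\gamma_k\epsilon^\nu\ge v_0^\nu/2\ge\operatorname{dist}(z_0,B)/(2A).$$

Finally $z_0\notin B$, because $h_0(z_0)>0$. Q.E.D.

**Theorem 1**

Assume (A1)–(A3). Let $x$ be optimal in $(P)$ and let $p_0\in\partial V(\bar x_0)$. Then $p_0$ extends to a regime $p$ which supports $x$ and satisfies

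$$|p_t|\le M(\eta)(\Lambda+|p_0|)\,\eta^t\qquad(t\ge0)\tag{9}$$

for every non-resonant $\eta\in[\delta,1)$. The constant $M(\eta)$ depends only on $C$ and $\eta$.

In particular, for every $\delta$ we have $\limsup|p_t|^{1/t}\le\delta$, so $p$ is summable. If $\delta$ is not resonant, the current value prices are bounded.

*Proof*

Fix $T\ge2$ and put $\epsilon=1/T$. Maximize

$$\sum_{t=1}^T\delta^tu_t(z_{t-1},y_t)-p_0\cdot z_0$$

over pairs $(z_{t-1},y_t)\in C$, subject to $z_t=(1-\epsilon)y_t+e_t$ for $1\le t<T$. The initial stock is free.

By (A1) this problem is feasible whenever all $|e_t|\le\epsilon r$. Its value is thus finite and concave near $e=0$, and has a supergradient $(p^T_1,\dots,p^T_{T-1})$ there. Put $p_0^T=p_0$, and $p_t^T=0$ for $t\ge T$. The Lagrangian separates over time. Hence each pair $(z^T_{t-1},y^T_t)$ of an optimal solution for $e=0$ maximizes

$$\delta^tu_t(z,y)+(1-\epsilon)p_t^T\cdot y-p^T_{t-1}\cdot z\quad\text{over }C.\tag{10}$$

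Continue the stocks beyond $T$ in any way that obeys the same dynamics. After division of the prices by $\Lambda+|p_0|$, we have an $(\eta,1/T)$-scheme for every $\eta\in[\delta,1)$.

By Lemma 1 a non-resonant $\eta$ is regular. Let $M(\eta)$ be the corresponding bound on heights. Then $p^T$ satisfies (9) for all large $T$. Such $\eta$ exist arbitrarily close to $\delta$. Along a diagonal subsequence, $p^T$ converges termwise to a regime $p$ satisfying all the bounds (9), and $z^T$ converges to a path $z$. By (10), $p$ supports $z$.

It remains to see that $p$ supports $x$. In each period, the expression in (1) is at least as large along $z$ as along $x$. These non-negative differences add up to

$$\{J(z)-p_0\cdot z_0\}-\{V(\bar x_0)-p_0\cdot\bar x_0\}.$$

This is at most $0$, since $p_0\in\partial V(\bar x_0)$. All the differences therefore vanish. Q.E.D.

**Remark 1**

The proof uses non-resonance only through the bound on heights. If $\delta$ is regular, a single constant $M$ thus gives $|p_t|\le M(\Lambda+|p_0|)\eta^t$ in all problems whose discount factor $\eta$ is near $\delta$.

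To show that no resonant discount factor can be removed from the exceptional set, we need a lower bound on prices.

**Lemma 2**

Let $B=\Phi^N(B)$ be a non-empty face. For $t\ge1$ let $g_t$ be an affine function which vanishes on $\Phi^t(B)$ and has $|\nabla g_t|\le\delta^t$. Suppose that $\sum_{t\ge1}g_t(z_t)\le0$ along every path. Put $u_t(z,y)=\delta^{-t}g_t(y)$, and use (F2) to choose a path $b$ with $b_t\in\operatorname{ri}\Phi^t(B)$.

Then (A3) holds with $\Lambda=1$, the path $b$ is optimal, and $0\in\partial V(b_0)$. If a summable $p$ supports $b$, then for all aligned $\tau>0$ and all paths $z$,

$$\sum_{s\ge1}g_{\tau+s}(z_s)\le|p_\tau|\operatorname{dist}(z_0,B).\tag{11}$$

*Proof*

We have $|u_t|\le R_K$, $V\le0$ and $J(b)=0$, which gives the first assertions.

By (2), the left side of (11) is at most $p_\tau\cdot(z_0-b_\tau)$. That left side is zero whenever $z_0\in B$. Hence the affine function $z\mapsto p_\tau\cdot(z-b_\tau)$ is non-negative on $B$. It vanishes at a relative interior point of $B$, and so it vanishes on all of $B$. This gives (11). Q.E.D.

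**Theorem 2**

Assume (A1) and (A2), and let $\delta$ be resonant. Then there are affine profits $u_t$ satisfying (A3), an initial stock with $0\in\partial V(\bar x_0)$, and an optimal path from it, such that every regime supporting that path has $\sup_t\delta^{-t}|p_t|=\infty$.

*Proof*

*Step 1: $\delta$ is not regular.* Let $\delta\rho(F)=1$. Then $a_k(F)<\infty$ for some aligned $k$, so every path from $F$ is back in $F$ at date $k$. By (F2), the face $B=\Phi^N(F)$ is contained in $F$. By (F3),

$$\operatorname{dist}(z_N,F)\le\operatorname{dist}(z_N,B)\le\gamma_N\operatorname{dist}(z_0,F)\tag{12}$$

for all paths. So $a_k(F)$ is finite for all aligned $k>0$, and submultiplicativity gives $a_k(F)^{1/k}\to1/\delta$ along these $k$. Choose an affine $d\ge0$ on $K$ with zero set $F$ and $|\nabla d|=1$.

Suppose $\delta$ is regular, and take $M$ as in Remark 1. Fix $\eta<\delta$ near $\delta$, an integer $l\ge1$, and an aligned $\tau\ge N$. Put

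$$g_N=-\eta^Nd,\qquad g_t=\eta^td\quad\text{for }t=\tau+N,\ \tau+2N,\dots,\tau+lN,$$

and $g_t=0$ otherwise. By (F1), $d(z_t)$ is at most a constant times $a_{t-N}(F)\,d(z_N)$ for aligned $t>N$. Also $\eta^ta_{t-N}(F)\to0$ along these dates. Hence, if $\tau$ is large, $\sum g_t(z_t)\le0$ along every path.

Apply Lemma 2 and Remark 1 with discount factor $\eta$. They give

$$\sum_{j=1}^l\eta^{jN}d(z_{jN})\le M\operatorname{dist}(z_0,B)\quad\text{for all paths.}$$

Let $\eta\uparrow\delta$ and $l\to\infty$. Apply the result to the path starting at $z_N$, and use (12) and (F1). Writing $\beta_j=\delta^{jN}\operatorname{dist}(z_{jN},F)$, we find a constant $M'>1$ such that $\sum_{j\ge0}\beta_j\le M'\beta_0$ along every path.

This applies to the tails of a path as well. So $\sigma_j=\sum_{i\ge j}\beta_i$ satisfies $\sigma_j\le M'(\sigma_j-\sigma_{j+1})$. Consequently $\beta_j\le M'(1-1/M')^j\beta_0$, which means that $\rho(F)<1/\delta$. This is a contradiction.

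*Step 2: the profits.* We may now take $B$, $c$ and $h_s$ from Lemma 1. Let $k_i=iN$, let $z^i$ be the path in (c) for $k=k_i$, and put $m_i=\operatorname{dist}(z_0^i,B)>0$.

Choose aligned dates $\tau_i\ge k_i$, increasing so fast that the blocks $(\tau_i-k_i,\tau_i+k_i]$ are disjoint and

$$R_K\sum_{t>\tau_{i+1}-k_{i+1}}\delta^t\le\delta^{\tau_i}m_i.\tag{13}$$

Put $g_t=0$ outside the blocks, and

$$g_{\tau_i+s}=\begin{cases}-\delta^{\tau_i}h_s&\text{if }-k_i<s\le0,\\ \phantom{-}\delta^{\tau_i}h_s&\text{if }0<s\le k_i.\end{cases}$$

By (a) and (b), $g_t$ vanishes on $\Phi^t(B)$ and $|\nabla g_t|\le\delta^t$. By (a), each block makes a non-positive contribution along every path. So Lemma 2 applies.

Let a summable $p$ support $b$, and use (11) with $\tau=\tau_i$ and $z=z^i$. The second half of block $i$ contributes at least $\delta^{\tau_i}ck_im_i$. By (13), the later blocks together contribute at least $-\delta^{\tau_i}m_i$. Therefore

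$$\delta^{-\tau_i}|p_{\tau_i}|\ge ck_i-1\to\infty.$$

A regime which is not summable has unbounded current values in any case. Q.E.D.

**Remark 2**

The initial stock constructed here lies on the boundary of $K$. For the technology of § 2, in its original coordinates, any interior stock will do instead. A non-negative concave $f_i$ which vanishes at an interior point vanishes everywhere. Hence a small positive multiple of $b_1$ can be reached from $\bar x_0$, and it lies in $\operatorname{ri}\Phi(B)$. Lemma 2 uses $b_t\in\operatorname{ri}\Phi^t(B)$ only for $t\ge1$.

## 4. Duality

Up to sign, the dual problem of Flåm (1983) is

$$(D)\quad\text{minimize }\sum_{t=1}^\infty\ \max_{(z,y)\in C}\{\delta^tu_t(z,y)+p_t\cdot y-p_{t-1}\cdot z\}$$

over summable $(p_t)_{t\ge1}$. In the first term, $z$ is fixed at $\bar x_0$ and $p_0\cdot z$ is omitted.

**Theorem 3**

Assume (A1)–(A3), and let $\delta\in(0,1)$ be arbitrary. Then $(D)$ has an optimal solution with value $V(\bar x_0)$ if and only if $\partial V(\bar x_0)\ne\emptyset$. In particular it has one for every interior initial stock.

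*Proof*

Along an optimal path $x$, the expressions in braces add up to $V(\bar x_0)$. The dual objective is thus at least $V(\bar x_0)$, with equality exactly when every maximum is attained at $(x_{t-1},x_t)$. Sufficiency now follows from Theorem 1.

Conversely, suppose equality holds. The function

$$z\mapsto\max_{y\in\Gamma(z)}\{\delta u_1(z,y)+p_1\cdot y\}$$

is concave and Lipschitz on $K$, so it has a supergradient $p_0$ at $\bar x_0$. Then (1) holds for all $t$, and (2) gives $p_0\in\partial V(\bar x_0)$. Q.E.D.

**Remark 3**

Hoffman (1952) showed that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the violation, where the constant depends only on the matrix. So for polyhedral $C$, (A2) follows from (A1). Theorem 3 therefore covers every stationary discounted linear program with bounded variables and relatively complete recourse. If its state polytope has empty interior, one works in the affine hull and reads "interior" as "relative interior".

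Theorem 1 also yields an infinite horizon counterpart of Hoffman's bound.

**Theorem 4**

Assume (A1) and (A2), and let $\delta$ be non-resonant. For every sequence $(w_t)_{t\ge0}$ in $K$ there is a path $x$ with

$$\sum_{t\ge0}\delta^t|x_t-w_t|\le\Big(1+\frac{M(\delta)}{\delta}\Big)\sum_{t\ge1}\delta^t\operatorname{dist}(w_t,\Gamma(w_{t-1})).$$

*Proof*

Take $u_t(z,y)=-|y-w_t|$, and subtract a further $|z-w_0|/\delta$ from $u_1$. Then (A3) holds with $\Lambda=1/\delta$. Let $x$ maximize $J$ over all paths, the initial stock being free. Then $0\in\partial V(x_0)$. Theorem 1 provides supporting prices with $p_0=0$ and $|p_t|\le M(\delta)\delta^{t-1}$.

Let $y_t$ be the point of $\Gamma(w_{t-1})$ nearest to $w_t$. Adding (1) at the pairs $(w_{t-1},y_t)$ gives

$$-J(x)\le\sum_{t\ge1}(\delta^t+|p_t|)\,|y_t-w_t|,$$

which implies the assertion. Q.E.D.

## 5. Interpretation and examples

By Hotelling's rule, the present value price of an exhaustible stock is constant. Theorem 1 shows that under (A1)–(A3), from an interior stock, no such rent is needed forever. Prices can be chosen to fall asymptotically at least as fast as $\delta^t$, even when $V$ has infinite slope on the boundary.

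The proof suggests why. A very high current price must be justified by a long future in which some scarce stocks grow at least as fast as $\delta^{-t}$. Had they been able to grow faster than that, their current price would have been higher still in the past. The technology is the same in past and future, so the two demands are compatible only at resonance.

The following examples show what happens when an assumption is dropped. Each works for every $\delta\in(0,1)$ and starts from an interior stock.

**Example 1: a profit which is not Lipschitz**

Take $K=[0,1]$, $\Gamma(z)=[0,z]$, $u_t(z,y)=\sqrt{z-y}$ and $0<\bar x_0<1$. The optimal path is $x_t=\delta^{2t}\bar x_0$. Its consecutive pairs are interior to $C$, so (1) forces $p_t=p_{t-1}>0$.

**Example 2: a curved state space**

Let $K=\{(\alpha,\beta,w):\alpha^2\le\beta\le\alpha,\ 0\le w\le1\}$. Let $\tau$ range over $1,2,4,8,\dots$, and let $E$ be the set of numbers $2^{-\tau-1}$. The function

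$$m(\alpha,\beta)=\inf_{e\in E}(\beta-2e\alpha+e^2)=\beta-\alpha^2+\operatorname{dist}(\alpha,E)^2$$

is concave, Lipschitz and non-negative on $K$. Define the technology by

$$\alpha'=\alpha/2,\qquad\alpha^2/4\le\beta'\le\beta/4,\qquad0\le w'\le\min\{w/\delta^2,\ m(\alpha,\beta),\ 1\}.$$

Take the linear profit $w'-2\beta'/(1-\delta)$ in every period, and start at $(1/2,3/8,1/2)$. All our assumptions hold, except that $K$ is not a polytope.

On any path, $\alpha_t=2^{-t-1}$, and $\sigma_t=\beta_t-\alpha_t^2$ satisfies $0\le\sigma_t\le\sigma_{t-1}/4$. Also $w_{\tau+1}\le\sigma_\tau$, so that

$$\sum_{\tau<t\le2\tau}\delta^tw_t\le\sigma_\tau\sum_{\tau<t\le2\tau}\delta^{2\tau-t+2}\le\frac{\delta^2\sigma_\tau}{1-\delta}.$$

The total revenue from $w$ after date $1$ is thus at most $\tfrac43\delta^2\sigma_1/(1-\delta)$. Keeping $\sigma_1$ costs $2\delta\sigma_1/(1-\delta)$, which is more if $\sigma_1>0$. So the optimal path has $\sigma_t=0$ for $t\ge1$ and $w_t=0$ for $t\ge2$.

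Fix $\tau\ge2$. Keep the optimal $\alpha_t,\beta_t$, but put $w_t=\theta\delta^{-2(t-\tau-1)}$ for $\tau<t\le2\tau$. Since $m(\alpha_t,\beta_t)>0$ for $\tau<t<2\tau$, the pairs for periods $\tau+2,\dots,2\tau+1$ lie in $C$ when $\theta>0$ is small. Adding (1) over these periods shows that the price of $w$ at date $\tau+1$ is at least

$$\delta^{2\tau}\delta^{-2(\tau-1)}=\delta^2.$$

No supporting regime even tends to zero.

**Example 3: a changing technology**

In Example 2, freeze $(\alpha_t,\beta_t)$ at their optimal values. What remains is a one-species model on $[0,1]$ with uniformly Lipschitz, time-dependent growth functions. The same lower bound on its prices holds.

**Example 4: dead ends**

Let $K=\{(\alpha,\beta):|\alpha|\le1,\ 0\le\beta\le1,\ \alpha+\beta\ge0\}$. Define $C\subset K\times K$ by $\alpha'\le\alpha/2$ and $\beta'=\beta/3$. Take the profit $-\alpha'$ and start at $(1/2,1/2)$.

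A negative $\alpha_t$ eventually violates $\alpha+\beta\ge0$. The optimal path therefore has $\alpha_t=0$ for $t\ge1$, and this constraint is slack at every date. For the price of $\alpha$, (1) gives $p_1=\delta$ and $p_t=2p_{t-1}+\delta^t$ for $t\ge2$. This price grows without bound.

## 6. Conclusions

For a stationary convex Lipschitz technology on a polytope, without dead ends and with uniformly Lipschitz concave profits, summable supporting prices exist exactly when the initial stock has a finite marginal value. Bounded current value prices exist for all such profits and stocks exactly when $\delta\rho(F)\ne1$ for every proper face $F$.

The closest earlier results are of three kinds. First, summable multipliers have been derived from Slater conditions that are uniform in time. See Dechert (1982), Le Van and Saglam (2004), and Flåm (1983), who extends the finite horizon theory of Rockafellar and Wets (1981). Conditions of Slater type remain in use in infinite convex programming (Correa, Hantoute and López 2026). Such uniform conditions on the dynamics fail as soon as one stock is exhaustible.

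Second, one may assume that discounting dominates growth, as Aubin and Clarke (1979) and Aseev and Veliov (2012) do in continuous time. The simplest such hypothesis here would be $\delta\kappa<1$, which makes $V$ Lipschitz. Theorem 1 requires no inequality between discounting and growth.

Third, Weitzman (1973) obtains supporting prices with $p_t\cdot x_t\to0$. That conclusion also holds in Example 1, and so does not give summability. For general infinite linear programs, conditions for strong duality are given by Romeijn and Smith (1998) and Ghate (2015). We know of no earlier theorem that derives summable prices for all discount factors from (A1)–(A3) and an interior initial stock alone, even for linear programs, or that identifies the exceptional discount factors.

Several devices in the proofs are borrowed. Rescaling at a maximum to obtain a bounded solution on the whole time axis is standard in the theory of exponential dichotomies, and the resonant set plays the part of the spectrum of Sacker and Sell (1978). The definition of $\rho(F)$ imitates the cone spectral radius (Lemmens and Nussbaum 2012). The passage from summability to geometric decay in Theorem 2 is the argument associated with Datko (1970). The particular contribution of the polytope is in Steps 2 and 4 of Lemma 1, where its error bound and its finitely many faces tie the future of a high price to its past.

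## References

Aseev, S. M., and Veliov, V. M. (2012). Maximum principle for infinite-horizon optimal control problems with dominating discount. *Dynamics of Continuous, Discrete and Impulsive Systems, Series B*, **19**, 43–63.

Aubin, J.-P., and Clarke, F. H. (1979). Shadow prices and duality for a class of optimal control problems. *SIAM Journal on Control and Optimization*, **17**, 567–586.

Clark, C. W. (1973). Profit maximization and the extinction of animal species. *Journal of Political Economy*, **81**, 950–961.

Correa, R., Hantoute, A., and López, M. A. (2026). Relaxation in infinite convex programming under Slater-type regularity conditions. arXiv:2602.05457.

Datko, R. (1970). Extending a theorem of A. M. Liapunov to Hilbert space. *Journal of Mathematical Analysis and Applications*, **32**, 610–616.

Dechert, W. D. (1982). Lagrange multipliers in infinite horizon discrete time optimal control models. *Journal of Mathematical Economics*, **9**, 285–302.

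Flåm, S. D. (1983). Optimality in infinite horizon discrete time models of resource management. *Modeling, Identification and Control*, **4**, 217–222.

Ghate, A. (2015). Circumventing the Slater conundrum in countably infinite linear programs. *European Journal of Operational Research*, **246**, 708–720.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**, 263–265.

Lemmens, B., and Nussbaum, R. (2012). *Nonlinear Perron–Frobenius Theory* (Cambridge University Press: Cambridge).

Le Van, C., and Saglam, H. C. (2004). Optimal growth models and the Lagrange multiplier. *Journal of Mathematical Economics*, **40**, 393–410.

Rockafellar, R. T., and Wets, R. J.-B. (1981). *Deterministic and stochastic optimization problems of Bolza type in discrete time.* Working Paper 81-69, IIASA.

Romeijn, H. E., and Smith, R. L. (1998). Shadow prices in infinite-dimensional linear programming. *Mathematics of Operations Research*, **23**, 239–256.

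Sacker, R. J., and Sell, G. R. (1978). A spectral theory for linear differential systems. *Journal of Differential Equations*, **27**, 320–358.

Weitzman, M. L. (1973). Duality theory for infinite horizon convex models. *Management Science*, **19**, 783–789.
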